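# HOW MANY MISSING STATES CAN LATENT FACTOR RECOVERY TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-degree tasks can identify a world's latent factors when every combination of factor values occurs. We ask how many combinations can be missing. For injective encodings into the original product space, under which every selected task family is predicted exactly within its degree bound, we determine the worst-case answer for every alphabet size and every selection of cumulative families. For $d\ge5$ binary factors, cubic tasks identify the coordinates whenever at most $2^{d-3}-3$ states are missing, and can fail with one more. For $q\ge3$ values and order $2\le k<d$, failure first occurs at $q^{d-k}-1$ missing states. We also determine the order of the error beyond the threshold, for binary factors and fixed odd order $k\ge3$. In particular, if any fixed fraction below $1/4$ of the states is missing, cubic tasks mislabel a number of states bounded independently of $d$. At $1/4$, they can mislabel a third of the remaining states.

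## 1 INTRODUCTION

The facts describing a world usually constrain one another. A lamp cannot be lit while the power is off, so one of the four combinations of these two facts never occurs. Such constraints create new ways to mix factors. A model can record whether the power is on, together with whether *the lamp is lit or the power is off*. On the three possible combinations, the lamp's state is the sum of these two bits minus one. No task becomes harder, and a preference for low-degree predictors cannot reject the mixed code.

Zhang et al. (2025) proved that this preference recovers coordinates when all states occur and first-order tasks have positive weight. Anonymous (2027) removed the first-order requirement and classified the identifying task families, again on the full product space. That proof recognizes neighboring states through projection kernels that depend only on Hamming distance. Deleting states destroys this symmetry. The example above shows that a missing quarter can be fatal, but leaves open what happens with fewer deletions.

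Our main finding is an exact formula for the least number of missing states that permits a mixed code. Selections that all succeed on the full cube turn out to differ greatly. At $d=10$, cubic tasks tolerate any 125 missing states out of 1024. The joint selection of orders two and nine can fail with one.

**Contributions.**

❶ **Exact Boolean thresholds.** We give matching lower bounds and constructions for every $d\ge3$ and every selection of cumulative families (Theorem 1).

❷ **Recovery through ranks.** We replace projection kernels by an extremal property of large, low-rank sets that survives deletions (Lemmas 1 and 2).

❸ **Sharp error beyond the threshold.** For binary factors and fixed odd $k\ge3$, the worst number of mislabeled states passes through the orders $0,1,d,\dots,d^{k-3}$ as the missing fraction grows. It jumps to order $2^d$ at $1/4$ (Theorem 2).

❹ **Larger alphabets.** We find the exact threshold for all $q\ge3$ and $d\ge2$ (Theorem 3).

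## 2 RELATED WORK AND TECHNICAL BACKGROUND

**Task complexity and coordinate recovery.** The closest work is Anonymous (2027). Its two classifications of identifying families correspond to asking whether our thresholds are positive. We reuse its task spaces, its reduction from expected degree to space preservation, and its shear map. Its partial-response guarantees require every pair of states to be observable, and its coverage lower bound concerns labeling the whole cube. Here only the states that occur need labels.

**Symmetries of interaction spaces.** On complete product spaces, related symmetry groups are known for the cut polytope (Deza et al., 1991), for Reed–Muller codes (Berger & Charpin, 1993), and for hierarchical log-linear models with generic numbers of levels (Sei et al., 2009). Our encodings map one subset of the space onto a possibly different subset. The main difficulty is to show that they extend to the whole space.

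**Ranks of polynomial restrictions.** The least rank of low-degree polynomials on a set of given size is well understood (Wei, 1991; Keevash & Sudakov, 2005; Golovnev et al., 2024). We take the standard-monomial method from this literature and combine it with the colored Kruskal–Katona theorem of Frankl et al. (1988). The approximate result also uses the anti-concentration theorem and restriction argument of Razborov & Viola (2013).

## 3 PROBLEM SETUP

A *box* $\Omega$ is a product of $d$ finite alphabets, whose sizes are its *sides*. Our theorems concern boxes with all sides equal to $q$; other boxes occur in the proofs. We usually write the Boolean cube as $\{-1,1\}^d$, with the convention $x_0=1$.

A *slice* is a set $\{x:x_i=a\}$. The cumulative task space $\mathcal F_k$ is the real span of products of at most $k$ slice indicators, and $D_k=\dim\mathcal F_k$. On the Boolean cube it consists of the functions of Fourier degree at most $k$. For $Y\subseteq\Omega$, put
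$$r_k(Y)=\dim\mathcal F_k|_Y,\qquad I_k(Y)=\{f\in\mathcal F_k:f|_Y=0\}.$$
A *coordinate map* is a bijection of $\Omega$ that permutes coordinates and relabels the symbols of each.

A *world* is a subset $X\subseteq\Omega$, with $z=|\Omega\setminus X|$ missing states. An *encoding* is an injection $T:X\to\Omega$. It is *mixed* if it is not the restriction of a coordinate map.

**Definition 1 (Admissibility and breakdown).** *An encoding is $k$-admissible if every $f\in\mathcal F_k$ has a predictor $g\in\mathcal F_k$ with $g\circ T=f$ on $X$. For nonempty $A\subseteq\{1,\dots,d-1\}$, the breakdown number $b_q(d,A)$ is the least $z$ for which some world has a mixed encoding that is $k$-admissible for all $k\in A$.*

Admissibility is unaffected by composing with coordinate maps, and it passes to subsets of $X$.

It also describes the population minimizers. Under an absolutely continuous task law on $\mathcal F_k$, the expected least predictor degree is the least $m$ such that every task has a predictor in $\mathcal F_m$. Indeed, the easier tasks form a proper subspace. If $r_k(X)>D_{k-1}$, then $m\ge k$, so the minimizers are exactly the $k$-admissible encodings. By Lemma 3, this rank condition holds for a single family whenever $z\le b_q(d,\{k\})$, and throughout Theorem 2 for large $d$. For mixtures, the same interpretation applies when the condition holds at every selected order.

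## 4 IDENTIFIABILITY WITH MISSING STATES

### 4.1 Ranks Identify Sections

Let $\delta_k(\Omega)$ be the product of the $d-k$ smallest sides. Every nonzero member of $\mathcal F_k$ is nonzero on at least $\delta_k(\Omega)$ states (Lemma 3). If $z<\delta_k(\Omega)$ and $T$ is $k$-admissible, comparing dimensions therefore gives a linear bijection $M$ of $\mathcal F_k$ such that
$$Mg=g\circ T\ \text{ on }X,\qquad\text{and hence}\qquad r_k(T(U))=r_k(U)\quad(U\subseteq X).\tag{1}$$
We look for subsets that can be recognized from their size and rank.

A box is *balanced* if its sides are at least two and differ by at most one. Let $\Omega^-$ result from decreasing one largest side by one, and put $\delta^-=\delta_k(\Omega^-)$.

**Lemma 1 (Low rank forces a linear equation).** *Let $\Omega$ be balanced and $1\le k<d$. If $Y\subseteq\Omega$ satisfies $r_k(Y)\le D_k(\Omega^-)$ and $|Y|\ge|\Omega^-|-\delta^-+2$, then $I_1(Y)\ne0$.*

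A *section* of the Boolean cube is a set $\{x_ix_j=\varepsilon\}$, where $0\le i<j\le d$ and $\varepsilon=\pm1$. In any other balanced box, a section is the complement of a slice of a largest coordinate. Each section is the zero set of a member of $\mathcal F_1$. It is a copy of $\Omega^-$, on which $\mathcal F_k$ restricts onto $\mathcal F_k(\Omega^-)$. Call a section $H$ *good* if $|H\setminus X|\le\delta^--2$.

**Lemma 2 (Good sections are preserved).** *Let $2\le k<d$, and let $\Omega$ be the Boolean cube or a balanced box with at least $k$ sides exceeding two. Suppose $z<\delta_k(\Omega)$ and $T$ is $k$-admissible. For every good section $H$, there is a section $H'$ with*
$$T(H\cap X)=H'\cap T(X).$$

*Proof idea.* By (1) and Lemma 1, the image satisfies a linear equation. Only a section is a large enough zero set to contain it. Appendix A proves both lemmas.

### 4.2 The Exact Boolean Threshold

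For $A\subseteq\{1,\dots,d-1\}$ with least odd member $m$, define
$$\beta(A)=\sum_{j=m}^{d-1}\binom{d-1}{j}.$$
Put $\beta(A)=0$ if $A$ has no odd member.

**Theorem 1 (Boolean breakdown number).** *Let $d\ge3$, let $A\subseteq\{1,\dots,d-1\}$ be nonempty, and let $k=\min A$. Then*
$$b_2(d,A)=\begin{cases}2^{d-2},&k=1,\\ \min\{2^{d-k}-2,\ \beta(A)\},&k\ge2.\end{cases}$$

*Proof sketch.* For $k\ge2$ and $z\le2^{d-k}-3$, one of any two complementary sections is good. Lemma 2 then turns each product $x_ix_j$ into a signed product of at most two code bits. Up to coordinate maps, this leaves only the identity and the shear
$$\sigma(x)=(x_1,x_1x_2,\dots,x_1x_d).$$
Hiding the shear from the odd families takes exactly $\beta(A)$ deletions. Appendix B gives the constructions, and Appendix C proves the lower bounds. □

For odd $k\ge3$ we have $\beta(\{k\})\ge\sum_{i<d-k}\binom{d-k}{i}=2^{d-k}-1$, so $b_2(d,\{k\})=2^{d-k}-2$. In contrast, suppose $d$ is even and $A$ consists of $d-1$ and at least one even order. These are the selections that identify coordinates only through complementary constraints. Their breakdown number is one.

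## 5 APPROXIMATE RECOVERY BEYOND THE THRESHOLD

For a single odd family of order at least three, the first failure can be a swap of two states. We now ask how large the error can become. Let
$$\operatorname{err}(T)=\min_\gamma|\{x\in X:Tx\ne\gamma x\}|,$$
where $\gamma$ ranges over coordinate maps. Let $e_k(d,\rho)$ be the largest error of a $k$-admissible encoding of a Boolean world with $z\le\rho2^d$.

**Theorem 2 (Worst-case error).** *Fix an odd $k\ge3$ and $0\le\rho<1$. For all sufficiently large $d$,*
$$e_k(d,\rho)=\begin{cases}0,&\rho<2^{-k},\\ \Theta(d^{k-j}),&2^{-j}\le\rho<2^{1-j},\quad 3\le j\le k,\\ \Theta(2^d),&\rho\ge1/4.\end{cases}$$
*The constants depend only on $k$ and $\rho$.*

For every such family, the lamp example thus has the smallest missing fraction at which a constant share of the states can be mislabeled.

*Proof sketch.* When $\rho<1/4$, deletions lower the rank by only $O(d^{k-3})$. Sections are still approximately preserved, so $T$ agrees with a coordinate map on all but $o(2^d)$ states. Normalize this map to the identity. A task and its predictor then differ by a polynomial that vanishes on most of the cube. Such polynomials have degree at most $k-j$ outside a bounded set of variables, which limits the number of moved states. Appendix D gives the proof. □

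## 6 RECOVERY BEYOND BINARY FACTORS

**Theorem 3 ($q$-ary breakdown number).** *Let $q\ge3$ and $d\ge2$, let $A\subseteq\{1,\dots,d-1\}$ be nonempty, and let $k=\min A$. Then*
$$b_q(d,A)=\begin{cases}(q-1)q^{d-2},&k=1,\\ q^{d-k}-1,&k\ge2.\end{cases}$$

For $k\ge2$, it takes $q^{d-k}$ deletions to make two distinct tasks coincide. Coordinate recovery fails only one deletion earlier.

*Proof sketch.* Lemma 2 lets us remove one symbol at a time. We recover the encoding on several sections by induction, and $M$ forces the recovered maps to agree. The induction ends at $k$ ternary and $d-k$ binary coordinates, which we treat directly. Appendix E gives the proof. □

## 7 CONCLUSION

The full-support assumption in coordinate recovery can be relaxed by an exactly determined amount. In high dimension, cubic tasks on binary factors give exact recovery for fixed missing fractions below one eighth, and bounded error below one quarter. Neither constant can be increased. These results concern identifiability under exact prediction. Efficient reconstruction up to the thresholds remains open.

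## A RANKS AND SECTIONS

### A.1 Standard monomials

Name the symbols of coordinate $i$ by $0,\dots,q_i-1$, and use the variables $\mathbf 1[x_i=a]$ with $a\ge1$. A *monomial* is a product of variables from distinct coordinates, identified with its set of variables. The monomials of size at most $k$ form a basis of $\mathcal F_k$.

Number the variables, and order the monomials by size and then colexicographically. Let $\Delta(Y)$ consist of the monomials whose restrictions to $Y$ are not combinations of earlier ones. Call these *faces*. There are $|Y|$ faces, of which $r_k(Y)$ have size at most $k$.

The faces are closed under taking subsets. To see this, multiply a relation for a nonface $m$ by a variable $v$ from an unused coordinate. Each earlier monomial $m'$ becomes $0$, $m'$, or $m'\cup\{v\}$, and both of the latter precede $m\cup\{v\}$.

On the Boolean cube, double counting now gives:
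$$\text{the fraction of $j$-sets that are faces is nonincreasing in }j.\tag{2}$$

**Lemma 3 (Standard facts).**

1. *A nonzero $f\in\mathcal F_k$ has support of size at least $\delta_k(\Omega)$.*
2. *On the Boolean cube, $r_k(Y)/D_k\ge|Y|/2^d$.*
3. *If $f\in\mathcal F_k$ vanishes off a slice, its restriction to that slice has order at most $k-1$.*
4. *Every function on a Hamming ball of radius $s$ extends to a member of $\mathcal F_s$.*

*Proof.* The zero set of $f$ has a nonface of size at most $k$. At least $\delta_k(\Omega)$ monomials contain it, and all are nonfaces. This proves part 1. Part 2 follows from (2) by averaging. For part 3, the restrictions of $f$ to two parallel slices differ by a function of order at most $k-1$. For part 4, center the ball at $0$. Evaluation of the monomials of size at most $s$ on the ball is unitriangular. □

### A.2 Proof of Lemma 1

Call a set of positive integers *permissible* if its elements are distinct modulo $d$. We use the following theorem of Frankl et al. (1988); see Frohmader (2006, Section 3) for this formulation.

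> Suppose a simplicial complex has $f_j$ faces of size $j$, and its vertices can be colored with $d$ colors so that no face repeats a color. Then the family consisting of the first $f_j$ permissible $j$-sets in colexicographic order, for every $j$, is a simplicial complex.

Order the sides decreasingly and give $\mathbf 1[x_i=a]$ the number $(a-1)d+i$. Since $\Omega$ is balanced, these numbers form an interval $[N]$. The monomials of $\Omega$ are the permissible subsets of $[N]$, and those of $\Omega^-$ are the permissible subsets of $[N-1]$.

Suppose $I_1(Y)=0$, so that $\Delta(Y)$ has $N$ vertices. Replace it by the complex $\Delta'$ given by the theorem. The permissible $k$-subsets of $[N-1]$ form an initial segment, whose last member is $L=\{N-k,\dots,N-1\}$.

If $L\in\Delta'$, then $\Delta'$ contains this whole segment. It then contains all smaller permissible subsets of $[N-1]$, because $[N-1]$ has at least $d-1\ge k$ colors. Counting the vertex $N$ as well gives $r_k(Y)>D_k(\Omega^-)$, a contradiction.

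Thus $L\notin\Delta'$. Every face of size greater than $k$ lies in $[N-1]$ and does not contain $L$. The colors of $L$ correspond to $k$ largest sides of $\Omega^-$, so exactly $\delta^--1$ monomials of $\Omega^-$ properly contain $L$. Consequently
$$|Y|\le r_k(Y)+\bigl(|\Omega^-|-D_k(\Omega^-)\bigr)-(\delta^--1)\le|\Omega^-|-\delta^-+1,$$
contrary to the hypothesis. □

### A.3 Large zero sets

Let $\alpha,\alpha'$ be nonconstant functions on sets of sizes $s,t$. If they share a value, with multiplicities $a$ and $b$, then the number of pairs on which they agree is at most
$$ab+(s-a)(t-b)\le(s-1)(t-1)+1.\tag{3}$$
The inequality follows by bilinearity on $[1,s-1]\times[1,t-1]$.

**Lemma 4.** *Let $\Omega$ be as in Lemma 2, with largest side $q$. Let $P$ be the product of the two largest sides of $\Omega^-$. If a nonzero $\ell\in\mathcal F_1$ vanishes on a fraction greater than $\theta=(1-1/q)(1-1/P)$ of $\Omega$, its zero set is a section. On the Boolean cube, $\theta=3/8$.*

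*Proof.* Let $q=2$. If $\ell$ depends on at least three variables, fix all but three of them. After sign changes, the zeros form an antichain in a three-dimensional cube, so their density is at most $3/8$. Otherwise $\ell$ is a function on a square. It must vanish at exactly two of the four points, and these define a section.

Let $q\ge3$. Since $P\ge(q-1)^2$, we have $\theta\ge(q-2)/(q-1)$. For $q=3$ we also have $P\ge6$, so $\theta\ge5/9$. If $\ell$ depends on one coordinate and its zero set is not a section, that set has density at most $(q-2)/(q-1)$. If $\ell$ depends on two coordinates with sides $s,t$, fix the others. By (3), its zero density is at most
$$\tfrac12+\tfrac12(1-2/s)(1-2/t)\le\frac{(q-1)^2+1}{q^2}.$$
This equals $5/9$ for $q=3$ and is at most $(q-2)/(q-1)$ for $q\ge4$. □

*Proof of Lemma 2.* Put $Y=T(H\cap X)$. By (1) and goodness, Lemma 1 applies. Since $k\ge2$, we have $|Y|>|\Omega^-|-\delta^-\ge\theta|\Omega|$. Lemma 4 places $Y$ in a section $H'$.

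Choose $f\in\mathcal F_1$ with zero set $H$. Its predictor $g\in\mathcal F_k$ vanishes on $Y$. Since $|H'\setminus Y|<\delta^-$, it vanishes on all of $H'$. Thus $Tx\in H'$ implies $f(x)=0$, which means $x\in H$. □

## B MIXED ENCODINGS

The following constructions give the upper bounds in Theorems 1 and 3 and the lower bounds in Theorem 2.

**Construction 1 (An implication between factors).** Use symbols $0,\dots,q-1$. Delete the $(q-1)q^{d-2}$ states with $x_1=0$ and $x_2\ne0$. Send $(0,0,w)$ to $(0,1,w)$, and fix all other states. For $y=Tx$,
$$\mathbf 1[x_2=0]=\mathbf 1[y_2=0]+\mathbf 1[y_1=0],\qquad \mathbf 1[x_2=1]=\mathbf 1[y_2=1]-\mathbf 1[y_1=0].$$
All other slice indicators are unchanged. Taking products shows that $T$ is admissible at every order. For $q=2$, the bit $y_2=1-x_1+x_2$ agrees with any variable or its negation on at most two thirds of $X$. Hence $\operatorname{err}(T)\ge2^{d-2}$.

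**Construction 2 (An isolated ball).** Let $1\le j\le k<d$ and $Q=\{x_1=\dots=x_j=0\}$. Delete all of $Q$ except a ball $B$ of radius $k-j$ within $Q$. On $B$, apply a permutation without fixed points to the last coordinate. Fix all states outside $Q$.

For a task $f$, take $g=f+\mathbf 1_Qp$, where $p\in\mathcal F_{k-j}$ interpolates the required corrections on the ball $T(B)$. This proves admissibility at all orders at least $k$. For $j=k$, the construction deletes $q^{d-k}-1$ states. For $q=2$ and fixed $k$, it deletes fewer than $2^{d-j}$ states and moves $\Theta(d^{k-j})$.

**Construction 3 (A Boolean swap).** Let $2\le k<d$. The polynomial
$$p=(x_1+x_2)\prod_{i=3}^{k+1}(1+x_i)$$
has degree $k$ and support size $2^{d-k}$. Delete its support, except for two states $u,v$ with $p(u)=-p(v)$, and let $T$ swap these two. For any $f$, the difference $f\circ T-f$ is a multiple of $p|_X$. Since $T$ is an involution, it is admissible at all orders at least $k$. Here $z=2^{d-k}-2$.

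**Construction 4 (A hidden shear).** Write $x=(x_1,w)$, and let $f_\pm(w)=f(\pm1,w)$. Then $f\in\mathcal F_t$ exactly when $f_+$ and $f_-$ have degree at most $t$ and the same degree-$t$ part. The function $g\circ\sigma$ has restrictions $g_+(w)$ and $g_-(-w)$. Thus $\sigma$ is admissible at every even order on the full cube, as observed by Anonymous (2027). This covers $\beta(A)=0$.

Otherwise, let $m$ be the least odd member of $A$. Keep the half $x_1=1$, and keep only a ball $B$ of radius $m-1$ in the other half. This deletes $\beta(A)$ states. For $f\in\mathcal F_t$ with $t\ge m$, set $g_+=f_+$ and $g_-=f_++p$. Choose $p$ of degree at most $m-1$ so that $g_-(-w)=f_-(w)$ on $B$. Then $g\in\mathcal F_t$ is a predictor, so $\sigma|_X$ is admissible at every order in $A$.

**Mixedness.** Each construction moves some state. Constructions 1, 2 and 4 fix the complement of a slice pointwise, and the only coordinate map doing so is the identity. Construction 3 fixes at least three quarters of the cube, whereas a nonidentity Boolean coordinate map fixes at most half. The same observation shows that Construction 2 has error $\Theta(d^{k-j})$ when $q=2$ and $3\le j\le k$ are fixed.

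## C EXACT RECOVERY

### C.1 First-order tasks

**Lemma 5.** *If all sides equal $q\ge2$, $d\ge2$, and $z<(q-1)q^{d-2}$, then no $1$-admissible encoding is mixed.*

*Proof.* Since $z<q^{d-1}$, the map $M$ exists, and every slice meets both $X$ and $T(X)$. Let $e$ be a slice indicator and $G=Me$. Then $G$ is a sum of functions of single coordinates. On $X$ it takes values in $\{0,1\}$, and it equals one at least once and at most $q^{d-1}$ times. We claim that it depends on only one coordinate.

For $q=2$, dependence on two coordinates gives at least three values on each corresponding square. This forces $z\ge2^{d-2}$, a contradiction.

For $q\ge3$, the zero density of $G$ exceeds $1-1/q-(q-1)/q^2=(q-1)^2/q^2$. If $G$ depends on coordinates $i$ and $j$, some $(i,j)$-plane therefore contains at least $(q-1)^2+1$ zeros. Equality must hold throughout the count (3). This forces the two functions to take the same two values, each with multiplicities $q-1$ and $1$. On that plane,
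$$G=\lambda\bigl(\mathbf 1[x_i=a]-\mathbf 1[x_j=b]\bigr),\qquad\lambda\ne0.$$
So each nonconstant summand of $G$ is a constant plus a multiple of a slice indicator. The multiplier is unique because $q\ge3$, and any two multipliers are opposite. There are therefore exactly two such summands, and the formula holds everywhere. But then $G$ is negative on $(q-1)q^{d-2}>z$ states, a contradiction.

It follows that $G$ is a nonzero $\{0,1\}$-valued function of one coordinate. Its support has size at most $q^{d-1}+z<2q^{d-1}$, so it is a slice indicator. Thus $M$ permutes the slice indicators. Since $M1=1$, it preserves partitions into parallel slices. Hence $Me=e\circ\gamma$ for a single coordinate map $\gamma$, and $T=\gamma|_X$. □

### C.2 Products of two bits

We allow exceptions in the next lemma so that it also applies in Appendix D.

**Lemma 6.** *Let $d\ge4$, and write $y=Tx$ for a Boolean encoding. Suppose each pair $0\le i<j\le d$ is assigned an identity $x_ix_j=\pm y_ay_b$ with $0\le a<b\le d$. Suppose any three of these identities hold together on more than $2^{d-1}$ states. Then, wherever the $d$ identities with $i=0$ hold, $T$ agrees with one fixed map. This map is a coordinate map or $\gamma\circ\sigma\circ\gamma'$ for coordinate maps $\gamma,\gamma'$.*

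*Proof.* Let $E_{ij}$ be the pair $\{a,b\}$ assigned to $(i,j)$. Distinct even subsets of $\{0,\dots,d\}$ give distinct characters of the cube. Distinct characters, with any fixed signs, agree on exactly half of it. Therefore $E_{0i}\triangle E_{0j}=E_{ij}$.

The $d$ pairs $E_{0i}$ are thus distinct and pairwise intersecting. Since $d\ge4$, they have a common element $c$. If $c=0$, the identities define a coordinate map. Otherwise, up to order and signs, the $x_i$ are $y_c$ and the products $y_cy_a$ with $a\notin\{0,c\}$. This is a shear, and $\sigma^{-1}=\sigma$. □

**Lemma 7.** *If $m<d$ is odd and $\sigma|_X$ is $m$-admissible, then $z\ge\sum_{j=m}^{d-1}\binom{d-1}{j}$.*

*Proof.* Put $X_\pm=\{w:(\pm1,w)\in X\}$. Let $W_\pm$ be the space of degree-$m$ parts of members of $I_m(X_\pm)$. Its dimension is the number of nonfaces of $\Delta(X_\pm)$ of size $m$.

Let $h(w)$ be homogeneous of degree $m$. Let $g\in\mathcal F_m$ be its predictor, and let $t$ be the common degree-$m$ part of $g_\pm$. The functions $h(w)-g_+(w)$ and $h(w)-g_-(-w)$ vanish on $X_+$ and $X_-$, respectively. Since $m$ is odd, $h-t\in W_+$ and $h+t\in W_-$. Thus $h\in W_++W_-$, and
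$$\dim W_++\dim W_-\ge\binom{d-1}{m}.$$
By (2), the two complexes together have at least $\binom{d-1}{j}$ nonfaces of each size $j\ge m$. Their total number of nonfaces is $z$. □

*Proof of Theorem 1.* Constructions 1, 3 and 4 give the upper bounds. Lemma 5 gives the lower bound for $k=1$.

Let $k\ge2$ and $z<\min\{2^{d-k}-2,\beta(A)\}$. Then $k\le d-2$, so $d\ge4$, and $A$ has an odd member. Let $T$ be admissible at all orders in $A$. For each $i<j$, one of the sections $\{x_ix_j=\pm1\}$ misses at most
$$\lfloor(2^{d-k}-3)/2\rfloor=2^{d-k-1}-2=\delta^--2$$
states. Lemma 2 gives an identity $x_ix_j=\pm y_ay_b$ on all of $X$. Lemma 6 applies, and Lemma 7 excludes its shear case. □

## D PROOF OF APPROXIMATE RECOVERY

Throughout this appendix the cube is Boolean, and implicit constants do not depend on $d$.

### D.1 Polynomials vanishing on dense sets

We use the following theorem of Razborov & Viola (2013); see Meka et al. (2015, Theorem 1.3). If a multilinear polynomial of degree $t\ge1$ has $r$ pairwise disjoint monomials of size $t$ with nonzero coefficients, its zero density is at most $Cr^{-1/(t2^{t+1})}$. Here $C$ is absolute.

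**Lemma 8.** *Fix $k\ge2$, $1\le t\le k$, and $\varepsilon>0$.*

1. *If $Y$ has density at least $1-2^{1-t}+\varepsilon$, there is a set $J$ of $O(1)$ variables outside which every member of $I_k(Y)$ has degree at most $k-t$. In particular, $\dim I_k(Y)=O(d^{k-t})$.*
2. *If $Y$ has density at least $3/8+2\varepsilon$, then either $\dim I_k(Y)=O(d^{k-2})$, or some section contains at least $(3/8+\varepsilon)2^d$ points of $Y$.*

*Proof.* We first show that the zero set of any $p\in\mathcal F_k$ contains a set, determined by $O(1)$ variables, that includes all but $(\varepsilon/2)2^d$ of its zeros. Use induction on the degree, with constants as the base case. Take a maximal disjoint family of top-degree monomials. If it is large enough, the cited theorem lets us use the empty set. Otherwise, fix its $O(1)$ variables in every possible way. Each restriction has lower degree. Take the union of the sets given by induction.

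Apply this to a generic $p\in I_k(Y)$, whose zeros are exactly the common zeros of $I_k(Y)$. We obtain a set $Y^\circ$, determined by a bounded set $J$ of variables, with
$$I_k(Y)\subseteq I_k(Y^\circ),\qquad|Y\setminus Y^\circ|\le(\varepsilon/2)2^d.$$
Expand $f\in I_k(Y^\circ)$ as $\sum_{S\cap J=\emptyset}f_S(x_J)\prod_{i\in S}x_i$. Each $f_S$ lies in $I_{k-|S|}(Y^\circ)$. If $I_{t-1}(Y^\circ)=0$, then $f$ has degree at most $k-t$ outside $J$.

In part 1, Lemma 3 gives $I_{t-1}(Y^\circ)=0$. In part 2, the first alternative holds if $I_1(Y^\circ)=0$. Otherwise Lemma 4 places $Y^\circ$ in a section. □

### D.2 Proof of Theorem 2

Theorem 1 settles $\rho<2^{-k}$. Construction 1 settles $\rho\ge1/4$, and Construction 2 gives the intermediate lower bounds. It remains to prove $\operatorname{err}(T)=O(d^{k-j})$ when $T$ is $k$-admissible and $\rho<2^{1-j}\le1/4$.

**Step 1: Sections are nearly preserved.** Lemma 8 with $t=3$ gives $r_k(X)\ge D_k-O(d^{k-3})$. Hence $\mathcal F_k|_X$ has codimension $O(d^{k-3})$ in $\{g\circ T:g\in\mathcal F_k\}$. For all $U\subseteq X$, it follows that
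$$r_k(U)\le r_k(T(U))\le r_k(U)+O(d^{k-3}).\tag{4}$$
For any set $W$ and section $H$, we also have
$$r_k(W)\ge r_k(W\cap H)+r_{k-1}(W\setminus H).\tag{5}$$
To obtain (5), multiply $\mathcal F_{k-1}$ by an affine function with zero set $H$. These products lie in the kernel of restriction to $W\cap H$.

Write $D^-=D_k(\Omega^-)$ and $(1-\rho)/2=3/8+2\varepsilon$, with $\varepsilon>0$. Of two complementary sections, let $H$ contain at least half of $X$, and put $Y=T(H\cap X)$. By (4), $r_k(Y)\le D^-+O(d^{k-3})$. Since $D_k-D^-=\Theta(d^{k-1})$, part 2 of Lemma 8 gives a section $H'$ with $|Y\cap H'|\ge(3/8+\varepsilon)2^d$.

Put $U=T^{-1}(H')$, so that $r_k(U)\le D^-$ by (4). The sets $Y\cap H'$ and $U\cap H$ have equal size, and have density at least $3/4+2\varepsilon$ in their sections. By part 1 of Lemma 8, both have rank at least $D^--O(d^{k-3})$. Now (5) gives
$$r_{k-1}(Y\setminus H')=O(d^{k-3}),\qquad r_{k-1}(U\setminus H)=O(d^{k-3}).$$
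By part 2 of Lemma 3, both of these sets have size $O(2^d/d^2)$. Thus each identity required by Lemma 6 holds on $X$ with $O(2^d/d^2)$ exceptions.

**Step 2: Most states are labeled correctly.** By Lemma 6, outside $O(2^d/d)$ states, $T$ agrees with a coordinate map or a shear. A shear would then be $k$-admissible on a set missing $(\rho+o(1))2^d$ states. Lemma 7 requires $(1/2-o(1))2^d$, so this case is excluded. After composing with a coordinate map, we may assume that $X_1=\{x\in X:Tx=x\}$ has density at least $1-\rho-o(1)$.

**Step 3: Few states are moved.** Put $s=k-j$. By Lemma 8, every member of $I_k(X_1)$ has degree at most $s$ outside a bounded set $J$. Partition $T(X\setminus X_1)$ by the values of the variables in $J$. It suffices to prove $|V|=O(d^s)$ for each part $V$.

Regard $x=T^{-1}y$ as a function of $y\in V$, and put $\mathcal V_t=\mathcal F_t|_V$. If $f\in\mathcal F_k$ has predictor $g$, then $f-g\in I_k(X_1)$. Therefore
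$$f(y)-f(x)=(f-g)(y)\in\mathcal V_s.\tag{6}$$

The sets $V_{i,a}=\{y\in V:y_i=a,\ x_i=-a\}$ cover $V$. For $h\in\mathcal F_{s+1}$, apply (6) to $f(v)=(1+av_i)h(v)$. On $V_{i,a}$ the left side is $2h(y)$. So $\mathcal F_{s+1}$ and $\mathcal F_s$ have the same restriction to $V_{i,a}$. This restriction contains the constants and is closed under multiplication by variables. It therefore contains every function on $V_{i,a}$.

Moreover, $(y_i-x_i)(1+ay_i)\in\mathcal V_{s+1}$ is a nonzero multiple of the indicator of $V_{i,a}$. Multiplying shows that every point indicator on $V$ lies in $\mathcal V_{2s+1}$. Hence $|V|=\dim\mathcal V_{2s+1}$.

Finally, let $\ell(v)=\sum_i2^iv_i$, so that $u=\ell(y)-\ell(x)$ is nowhere zero on $V$. For $h\in\mathcal F_{s+1}$,
$$u\,h(y)=\bigl[(\ell h)(y)-(\ell h)(x)\bigr]-\ell(x)\bigl[h(y)-h(x)\bigr].$$
Both brackets lie in $\mathcal V_s$ by (6). Multiplying by monomials in $y$ gives
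$$u\,\mathcal V_{t+1}\subseteq\mathcal V_t+\ell(x)\mathcal V_t\qquad(t\ge s).$$
Thus $\dim\mathcal V_{t+1}\le2\dim\mathcal V_t$ for $t\ge s$, and $|V|\le2^{s+1}D_s=O(d^s)$. □

## E LARGER ALPHABETS

Constructions 1 and 2 give the upper bounds in Theorem 3, and Lemma 5 settles $k=1$. The following proposition completes the proof.

**Proposition 1.** *Let $2\le k<d$, and let $\Omega$ be balanced with at least $k$ sides exceeding two. Put $\delta=\delta_k(\Omega)$. If $z\le\delta-2$, then no $k$-admissible encoding is mixed.*

We use induction on $|\Omega|$, with $d$ and $k$ fixed.

### E.1 The base case

Let $\Omega=\{0,1,2\}^k\times\{0,1\}^{d-k}$. Here $\delta^-=\delta=2^{d-k}$, so every section is good. By Lemma 2, each ternary slice $S$ has a ternary slice $S'$ with $T(S\cap X)=S'\cap T(X)$.

Two ternary slices that intersect share at least $\delta$ states. They therefore intersect within both $X$ and $T(X)$. So $S\mapsto S'$ preserves both disjointness and intersection, and is induced by a coordinate map. After composing with its inverse,
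$$T(c,w)=(c,T_cw),\qquad w\in X_c=\{w:(c,w)\in X\}.$$

**Maps along a line.** Fix $k-1$ ternary coordinates. Let $e$ be the indicator of the resulting line of three values of $c$. For each $j$, the function $M(ew_j)$ vanishes on $X\cap H$ for each section $H$ complementary to a slice defining this line. Since these sections are good, it vanishes on all of them. Applying part 3 of Lemma 3 repeatedly shows that it has order at most one over the line. Consequently, along the line,
$$T_cw=Lw+t_c\qquad(w\in X_c),\tag{7}$$
where the matrix $L$ does not depend on $c$.

**Dense fibers.** Call $c$ *dense* if $|X_c|>3\delta/4$. Since $z<\delta$, at most three values of $c$ are not dense.

An affine function that is $\{0,1\}$-valued on more than three quarters of a cube depends on at most one variable, as in Lemma 5. For dense $c$, injectivity of $T_c$ forces every variable to appear in (7). So (7) is a coordinate map of the binary cube, and is uniquely determined by $T_c$. Such a map is also determined by its matrix. Dense fibers on a common line therefore have the same map.

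The Hamming graph on $\{0,1,2\}^k$ is $2k$-connected, and $2k\ge4$. Hence all dense fibers have the same map, which we normalize to the identity.

**The remaining fibers.** Every other $c$ has a dense neighbor, so (7) gives $T_cw=w+t_c$. If $(t_c)_j\ne0$, then $w_j$ is constant on $X_c$, and this fiber misses at least $\delta/2$ states. This can happen for at most one $c$.

Suppose it happens. Then $T$ is the identity off that fiber. For every $g\in\mathcal F_k$, the function $Mg-g$ vanishes on each of the $k$ good sections avoiding the fiber. By part 3 of Lemma 3, it is constant on the fiber.

Since $z\le\delta-2$, the set $X_c$ contains two states. They differ in some coordinate $l$, so $(t_c)_l=0$ and $l\ne j$. For $g=w_jw_l$, we get $Mg-g=(t_c)_jw_l$ on $X_c$. This is not constant, a contradiction. Thus $T$ is the identity.

### E.2 The inductive step

Let $\Omega$ be any other box in the proposition. Let $q$ be its largest side, attained by $t$ coordinates. The box $\Omega^-$ is again balanced with at least $k$ sides exceeding two. We choose a family $\mathcal H$ of good sections.

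**Case 1: $t\le k$.** Here $q\ge4$, since the base case is excluded. Also $\delta^-=\delta$, so all sections are good. Let $\mathcal H$ consist of the $q$ sections of one largest coordinate. They cover $\Omega$.

**Case 2: $t>k$.** Here $\delta^-=\delta(q-1)/q$. For each largest coordinate, remove a slice containing the most missing states. Since $q\ge3$, the remaining section misses at most
$$\lfloor(\delta-2)(q-1)/q\rfloor=\delta^--2$$
states. Let $\mathcal H$ consist of these $t$ sections. Their union omits $|\Omega|/q^t<\delta$ states.

In both cases, any two members of $\mathcal H$ intersect in a box with all sides at least two. Any two symbols of any coordinate occur together in some member.

For $H\in\mathcal H$, Lemma 2 gives an encoding $H\cap X\to H'$. It is $k$-admissible, as we see by extending tasks and restricting predictors. By induction it extends to a map $\gamma_H:H\to H'$ that permutes coordinates and maps the symbols of each injectively. Since $H$ is good, Lemma 3 gives
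$$Mg=g\circ\gamma_H\quad\text{on all of }H\qquad(g\in\mathcal F_k).$$

Because $\mathcal F_k$ separates states, the maps $\gamma_H$ agree on their overlaps. The overlaps have all sides at least two, so these maps use the same coordinate permutation. Their symbol maps combine into maps on the full alphabets. The combined maps are injective, since any two symbols occur together in some section. They therefore define a coordinate map $\gamma$ of $\Omega$.

For every $g\in\mathcal F_k$, the function $Mg-g\circ\gamma$ vanishes outside fewer than $\delta$ states, and hence is zero. Thus $g(Tx)=g(\gamma x)$ for all $g\in\mathcal F_k$ and $x\in X$. This gives $T=\gamma|_X$. □
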